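# Confidence Intervals for High-Dimensional Logistic Regression via Signed Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $d$ of a logistic regression is comparable to the sample size $n$, classical and bootstrap confidence intervals both fail. The proven corrections in this regime rely on strong assumptions about the covariates. We determine how accurately a population coefficient can be estimated when the covariates have an unknown, well-conditioned sub-Gaussian law. If the labels need not follow the logistic model, then for $d\le cn$ the minimax error is of order $n^{-1/2}+\exp\{-\Theta(\sqrt{(n/d)\log n})\}$. Hence root-$n$ inference has critical dimension $n/\log n$, and in proportional dimension no valid interval shrinks at a polynomial rate. If the logistic model is correct, this barrier disappears: root-$n$ intervals exist for $d\le cn$, and they are efficient whenever $d=o(n)$. The upper bounds come from a polynomial-time method that resamples blocks of data with signed weights.

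## 1 Introduction

Logistic regression is among the most widely used learning methods, and its coefficients are routinely reported with confidence intervals. In fixed dimension, these intervals need little justification. The sandwich formula and the bootstrap are valid for essentially any covariate law, even if the logistic model is wrong.

This robustness is lost when $d/n$ is not negligible. The maximum likelihood estimator (MLE) becomes biased (Sur and Candès, 2019), and the usual bootstraps misstate its error (Zhao and Candès, 2022; Clarté et al., 2024). After finding similar failures in linear regression, El Karoui and Purdom (2018) suggested that universally valid resampling methods may be hard to obtain in high dimensions.

These results concern particular procedures. They leave open how large $d$ can be before *every* procedure fails to give intervals of the classical length. This paper answers that question for logistic regression.

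### 1.1 Setup and Background

We observe $n$ i.i.d. copies of $(x,y)\in\mathbb R^d\times\{\pm1\}$ with law $P$. Put $u=yx$ and $s(t)=1/(1+e^t)$. The target is the best linear predictor under the logistic loss,
$$\theta^*=\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \mathbb E\log\big(1+e^{-\langle\theta,u\rangle}\big),$$
which solves $\mathbb E[u\,s(\langle\theta^*,u\rangle)]=0$. We assume no sparsity, and we consider two settings.

**Agnostic setting.** The conditional law of $y$ given $x$ is arbitrary.

**Well-specified setting.** The labels satisfy $\mathbb P(y\mid x)=s(-y\langle\theta^*,x\rangle)$.

For a unit vector $v$, define
$$H=-\mathbb E[s'(\langle\theta^*,u\rangle)uu^\top],\qquad \varphi(u)=\langle v,H^{-1}u\rangle\, s(\langle\theta^*,u\rangle),\qquad \sigma^2=\mathbb E\varphi(u)^2 .$$
In fixed dimension, the MLE of $\langle v,\theta^*\rangle$ has asymptotic variance $\sigma^2/n$. In the well-specified setting, $\sigma^2=v^\top H^{-1}v$ is the Cramér–Rao bound.

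### 1.2 Problem Formulation

Given $v$ and $\alpha\in(0,1)$, we seek an interval $I$ of length $O(n^{-1/2})$ such that
$$\mathbb P\big(\langle v,\theta^*\rangle\in I\big)\ge 1-\alpha-o(1),$$
uniformly over a nonparametric class of laws $P$. We ask for which $d$ this is possible, and what accuracy remains available when it is not. The interval must cover the population coefficient, so estimating the variance of a biased estimator is not enough.

### 1.3 Main Contributions

In the agnostic setting, we construct intervals of the classical length for $d\le cn/\log n$, and prove that none exist for $d\ge Cn/\log n$. Above this threshold, we find the minimax error up to constants in the exponent. In the well-specified setting, we obtain root-$n$ intervals for $d\le cn$ and attain the Cramér–Rao bound for all $d=o(n)$.

To our knowledge, these are the first sharp dimension threshold for agnostic logistic regression, and the first root-$n$ intervals for logistic coefficients in proportional dimension under an arbitrary sub-Gaussian design.

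### 1.4 Related work

Classical normal approximations for general likelihood and M-estimators require roughly $d^2\ll n$ (Portnoy, 1988; He and Shao, 2000). Lin et al. (2024) reach $d\ll n^{2/3}$, up to logarithms, for jackknifed Z-estimators, and Chang et al. (2023) reach the same range for misspecified least squares. Chang and Kuchibhotla (2026) improve the latter to $d\log^2 n\ll n$ through expansions of growing order. These are the closest guarantees that we know for general designs.

In proportional dimension, Sur and Candès (2019) and Zhao et al. (2022) describe the MLE for Gaussian covariates. Zhao and Candès (2022) point out that little is known for other covariate laws, and propose a resized bootstrap that they support by simulation. Louart (2026) proves a central limit theorem for regularized estimators under a Poincaré inequality, centered at the estimator's own expectation.

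Several ingredients of our proofs have earlier sources.

- Estimating Taylor terms without bias from independent samples is a standard device in functional estimation (Nemirovski, 2000; Robins et al., 2008; Koltchinskii and Li, 2023).
- Complex Gaussian noise, extrapolation in a noise level, and the obstruction caused by the poles of $s$ appear in work on measurement error (Stefanski, 1989; Stefanski and Cook, 1995).
- Exponential scores for the logistic model appear in Friedman et al. (2000) and Huang and Wang (2001).
- Our lower bound combines an oscillating perturbation, as in deconvolution (Fan, 1991), with a hidden direction, as in Diakonikolas et al. (2017).

**Notation.** Throughout,
$$\kappa=\frac{d+\log n}{n},\qquad K=\lceil\log n\rceil,\qquad N=n/2,$$
and we discard up to three observations so that $4$ divides $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The pairing $\langle w,z\rangle=\sum_j w_jz_j$ is extended to $\mathbb C^d$ without conjugation. The $k$th Taylor coefficient of $f$ at zero is $[t^k]f(t)$.

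## 2 Method

One half of the data provides a pilot estimate, and the other half corrects it.

### 2.1 The Pilot and the Score

Split the pilot half into two quarters. Let $\hat\theta$ be the MLE on the first quarter. Let $A$ be the inverse of the average of $-s'(\langle\hat\theta,u_i\rangle)u_iu_i^\top$ over the second. If either is undefined, put $(\hat\theta,A)=(0,I)$.

The correction is based on a score $g(u,t)$. In the agnostic and well-specified settings, respectively, we use
$$g_{\rm ag}(u,t)=s(\langle\hat\theta,u\rangle+t),\qquad g_{\rm ws}(u,t)=s(\langle\hat\theta,u\rangle)\,e^{-t/2}.$$
In its own setting, and with the pilot held fixed, each score satisfies
$$\mathbb E\big[u\,g(u,\langle\delta,u\rangle)\big]=0\qquad\text{at }\ \delta=\theta^*-\hat\theta. \tag{1}$$
For $g_{\rm ag}$, this is the equation defining $\theta^*$. For $g_{\rm ws}$, write $s(t)=e^{-t/2}/(2\cosh(t/2))$ to obtain
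$$\mathbb P(y\mid x)\,g_{\rm ws}(u,\langle\theta^*-\hat\theta,u\rangle)=\frac1{4\cosh(\langle\theta^*,x\rangle/2)\cosh(\langle\hat\theta,x\rangle/2)} .$$
This does not depend on $y$, so multiplying by $u=yx$ and summing over $y$ gives zero.

### 2.2 Signed Resampling

For a finitely supported signed measure $Q$ on $\mathbb R^d$, define $F_1(Q)=A\int u\,g(u,0)\,dQ(u)$ and
$$F_{k+1}(Q)=Q(\mathbb R^d)\,F_k(Q)+A\int u\;[t^k]\,g\Big(u,\sum_{l=1}^k t^l\langle F_l(Q),u\rangle\Big)\,dQ(u). \tag{2}$$

> **Algorithm 1 (Signed resampling).**
>
> **Input:** A pilot $(\hat\theta,A)$, a score $g$, and the remaining $N$ observations.
>
> **For** $k=1,\dots,K$ **do**
> 1. Form $k$ disjoint blocks of size $\lfloor N/k\rfloor$, with empirical distributions $Q_1,\dots,Q_k$.
> 2. Compute
> $$W_k=\frac1{2^kk!}\sum_{\xi\in\{\pm1\}^k}\xi_1\cdots\xi_k\,F_k(\xi_1Q_1+\dots+\xi_kQ_k).$$
>
> **Return:** $\hat\theta+W_1+\dots+W_K$.

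To form an interval, run the algorithm twice with the two halves exchanged, and let $\tilde\theta$ be the average output. Let $\hat\sigma^2$ be the average of $\langle v,Au_i\rangle^2s(\langle\hat\theta,u_i\rangle)^2$ over all $n$ observations, where each uses the pilot from the other half. With $z_{1-\alpha/2}$ the standard normal quantile, the interval is
$$\langle v,\tilde\theta\rangle\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n. \tag{3}$$

**Heuristic interpretation of Algorithm 1.** At the population distribution, $\sum_kt^kF_k$ is the formal solution of
$$\delta=t\big\{\delta+A\,\mathbb E[u\,g(u,\langle\delta,u\rangle)]\big\},$$
which reduces to (1) at $t=1$. Each $F_k$ is homogeneous of degree $k$ in the measure. The sum over signs retains only the terms that use each block once, and so $W_k$ is unbiased for the population value of $F_k$.

About $\log n$ terms are needed to remove the pilot's error. The $k$th term involves $k$th moments of $\langle\theta^*-\hat\theta,u\rangle$, which are governed by values of size $\sqrt{k\kappa}$. Since $s$ has poles at $\pm i\pi$, the expansion of $g_{\rm ag}$ is useful only while $k\kappa$ is small. This suggests the threshold $n/\log n$. The score $g_{\rm ws}$ has no poles in $t$ and avoids the restriction.

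### 2.3 Computational Cost

Suppose $d\le n$, and that the pilot and the Taylor coefficients of $g$ are given. One evaluation of $F_k$ through (2) takes $O(knd+k^3n)$ arithmetic operations. There are at most $2^{K+1}\le4n^{\log2}$ evaluations, and they can be run in parallel. The total cost is $O(n^{1.7}d)$.

### 2.4 Extrapolating with respect to a Smoothing Level

Above the threshold in the agnostic setting, we solve several smoothed problems and extrapolate to zero smoothing. We start from the classical identity
$$s(t)=\frac12-\int_0^\infty\frac{\sin(\omega t)}{\sinh(\pi\omega)}\,d\omega .$$
For a large constant $C_1$, put $a=C_1\kappa$ and $\Omega=\sqrt{(\log n)/a}$, and define
$$s_\tau(t)=\frac12-\int_0^\Omega e^{-\tau\omega^2}\frac{\sin(\omega t)}{\sinh(\pi\omega)}\,d\omega. \tag{4}$$
Also put $J=\lceil(\log n)/16\rceil$, $R=2a+1/\Omega$, and
$$z_0=-\frac{2a}R,\qquad z_i=-\frac{i-1}{4J}\quad(1\le i\le J),\qquad B(z)=\prod_{i=1}^J\frac{z-z_i}{1-z_iz}.$$

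> **Algorithm 2 (Extrapolated estimate).**
>
> **Input:** A pilot $(\hat\theta,A)$, a unit vector $v$, and the remaining $N$ observations.
>
> **For** $i=1,\dots,J$ **do**
> 1. Put $\tau_i=2a+Rz_i$ and $\lambda_i=B(z_0)/\{B'(z_i)(z_0-z_i)\}$.
> 2. Let $\tilde\theta_i$ be the output of Algorithm 1 with the score $g(u,t)=s_{\tau_i}(\langle\hat\theta,u\rangle+t)$.
>
> **Return:** $\sum_{i=1}^J\lambda_i\langle v,\tilde\theta_i\rangle$.

## 3 Main Results

Fix $L\ge4$. The symbols $c$ and $C$ denote positive constants that depend only on $L$ and may change between occurrences. Note that the condition $\kappa\le c$ forces $n$ to be large.

**Assumption 1.** *For every unit vector $w\in\mathbb R^d$, we have $\mathbb E\exp(\langle w,x\rangle^2/L^2)\le2$ and $\mathbb E\langle w,x\rangle^2\ge L^{-2}$. The minimizer $\theta^*$ exists, and $|\theta^*|\le L$.*

**Assumption 2.** *The logistic model is well specified.*

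Let $\mathcal P$ be the class of laws satisfying Assumption 1, and let $\mathcal P_0$ be the subclass that also satisfies Assumption 2. The covariates need not be centered or continuous, and their coordinates may be dependent.

**Theorem 1.** *Suppose that either*

*(i) $P\in\mathcal P$, $\ \kappa\log n\le c$, and $g=g_{\rm ag}$; or*

*(ii) $P\in\mathcal P_0$, $\ \kappa\le c$, and $g=g_{\rm ws}$.*

*Then for every unit vector $v$, we have $c\le\sigma\le C$, $\ \mathbb P(|\hat\sigma/\sigma-1|>\kappa^{1/3})\le C\kappa^{1/3}$, and*
$$\sup_{t\in\mathbb R}\Big|\mathbb P\Big(\frac{\sqrt n\langle v,\tilde\theta-\theta^*\rangle}{\hat\sigma}\le t\Big)-\mathbb P\big(\mathcal N(0,1)\le t\big)\Big|\le C\kappa^{1/3}.$$

For a class $\mathcal Q$, define $\mathcal R(\mathcal Q)=\inf_{\hat f}\sup_{P\in\mathcal Q}\|\hat f-\langle v,\theta^*\rangle\|_2$, where the infimum is over all estimators. By rotation invariance, $\mathcal R(\mathcal P)$ and $\mathcal R(\mathcal P_0)$ do not depend on $v$.

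**Theorem 2.** *If $\kappa\le c$, then $cn^{-1/2}\le\mathcal R(\mathcal P_0)\le Cn^{-1/2}$, whereas*
$$c\Big(n^{-1/2}+e^{-C\sqrt{(\log n)/\kappa}}\Big)\ \le\ \mathcal R(\mathcal P)\ \le\ C\Big(n^{-1/2}+e^{-c\sqrt{(\log n)/\kappa}}\Big).$$

**Theorem 3.** *Let $n$ exceed an absolute constant, and let $\sqrt n\le d\le n$. Suppose a possibly randomized interval $I$ covers $\langle v,\theta^*\rangle$ with probability at least $1-\alpha$ for every $P\in\mathcal P$. Then for some $P\in\mathcal P_0$,*
$$\mathbb P\Big(\operatorname{length}(I)\ge e^{-40\sqrt{(n/d)\log n}}\Big)\ge1-2\alpha-n^{-1/2}.$$

**Remarks.** For $d\le cn/\log n$, the interval (3) has the classical length and asymptotically exact coverage. For $d\ge Cn/\log n$, the length in Theorem 3 exceeds $n^{-1/4}$, and when $d/n$ is constant it decays more slowly than any power of $n$. This rules out every root-$n$ interval, whether or not it is based on resampling. The long intervals occur at a *well-specified* law, so they cannot be avoided by first checking the fit of the model.

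Under Assumption 2, the interval (3) is asymptotically exact and efficient whenever $d=o(n)$. For proportional dimension, Theorem 1(ii) shows that if $\kappa\le c\alpha^3$, then the interval with nominal level $1-\alpha/2$ has coverage at least $1-\alpha$.

## 4 Conclusion

For an unknown sub-Gaussian covariate law, root-$n$ inference in logistic regression extends to proportional dimension when the model is correct. When the model may be wrong, it stops at order $n/\log n$. Our results are theoretical, and we have not optimized the constants. In particular, the upper bounds require $d/n$ to be below a small constant. We do not know whether the well-specified result extends to all ratios at which the MLE exists.

## Outline of Appendices

Appendix A proves Theorem 1 through a general guarantee for Algorithm 1. Appendix B proves the upper bounds in Theorem 2. Appendix C proves Theorem 3 and the lower bounds in Theorem 2.

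## Appendix A. Proof of Theorem 1

Appendix A.1 gives the main argument, and Appendix A.2 proves the supporting lemmas. We repeatedly use the following consequence of Assumption 1:
$$\|\langle w,u\rangle\|_p\le C\sqrt p\,|w|\qquad(w\in\mathbb C^d,\ p\ge1). \tag{5}$$

### A.1 High-level proof

By Lemma 1, with probability at least $1-C/n$ the pilot satisfies
$$|\hat\theta-\theta^*|+\|A-H^{-1}\|\le C\sqrt\kappa,\qquad\|A\|\le C. \tag{6}$$
Call such a pilot *good*. Until the last step of the proof, we condition on a good pilot.

**Proposition 1.** *Let $1=\beta_0\le\beta_1\le\dots\le\beta_{K+1}$, and put $\rho_k=\beta_{\min(k,K+1)}\sqrt\kappa$ and $\rho=\rho_{K+1}$. Suppose that a real score $g$, smooth in $t$, satisfies the following for a constant $C_0$.*

*(a) For $0\le j\le K+1$ and all $u,t$,*
$$|\partial_t^jg(u,t)|/j!\le C_0^{j+1}(j+1)^{-(j+1)/2}\beta_j^{j-1}e^{|t|/2}.$$

*(b) $|A\,\mathbb E[u\,g(u,0)]|+\|I+A\,\mathbb E[\partial_tg(u,0)uu^\top]\|\le C_0\sqrt\kappa$.*

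*(c) $\mathbb E[u\,g(u,\langle\delta^\circ,u\rangle)]=0$ for some $\delta^\circ\in\mathbb R^d$ with $|\delta^\circ|\le C_0\sqrt\kappa$.*

*There are constants $c,C$, depending only on $L$ and $C_0$, such that if $\rho\le c$, then*
$$\Big|\sum_{k=1}^K\mathbb EW_k-\delta^\circ\Big|\le\frac Cn,\qquad\quad\|\langle v,W_k-\mathbb EW_k\rangle\|_2\le\frac{C^k\rho_k^{\lfloor k/2\rfloor}}{\sqrt n}\quad(1\le k\le K).$$

**Proof of Theorem 1.** We first check the conditions of the proposition. On the strip $|\operatorname{Im}t|\le\pi/2$, we have $\operatorname{Re}(1+e^t)\ge1$, and hence $|s(t)|\le1$. Cauchy's estimate gives $|s^{(j)}|\le j!$ on the real line. Thus $g_{\rm ag}$ satisfies (a) with $\beta_j=\sqrt{j+1}$. Since $(j+1)^j/j!\le e^{j+1}$, the score $g_{\rm ws}$ satisfies (a) with $\beta_j=1$.

Both terms in (b) vanish when $(\hat\theta,A)=(\theta^*,H^{-1})$. For $g_{\rm ws}$, this uses the identity $\frac12\mathbb E[s(\langle\theta^*,u\rangle)\mid x]=-s'(\langle\theta^*,x\rangle)$ and the evenness of $s'$. As $s$ and $s'$ are Lipschitz, (b) follows from (5), (6), and Hölder's inequality. Condition (c) holds with $\delta^\circ=\theta^*-\hat\theta$ by (1). The hypothesis of either case gives $\rho\le c$.

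In both cases $\rho_k\le\sqrt{(k+1)\kappa}$. For small $\rho$, it follows that
$$\sum_{k=2}^KC^k\rho_k^{\lfloor k/2\rfloor}\le\sqrt\kappa\sum_{k\ge2}C^k\sqrt{k+1}\,\rho^{\lfloor k/2\rfloor-1}\le C\sqrt\kappa .$$
Next, $\langle v,W_1\rangle$ is the sample mean of $\hat\varphi(u)=\langle v,Au\rangle s(\langle\hat\theta,u\rangle)$. By (5) and (6), we have $\|\hat\varphi-\varphi\|_2\le C\sqrt\kappa$ and $\|\hat\varphi\|_4+\|\varphi\|_4\le C$. Since $\mathbb E\varphi=0$, Proposition 1 gives
$$\Big\|\Big\langle v,\hat\theta+\sum_{k=1}^KW_k-\theta^*\Big\rangle-\frac1N\sum_{i=1}^N\varphi(u_i)\Big\|_2\le C\sqrt{\frac\kappa n}. \tag{7}$$
The same moment bounds give $\|N^{-1}\sum_{i=1}^N\hat\varphi(u_i)^2-\sigma^2\|_2\le C\sqrt\kappa$.

Now apply Chebyshev's inequality to each of the two runs, and remove the conditioning. Put $\epsilon=\kappa^{1/3}$, and recall from Lemma 1 that $c\le\sigma\le C$. Outside an event of probability at most $C\kappa/\epsilon^2+C/n\le C\epsilon$,
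$$\Big|\frac{\hat\sigma}\sigma-1\Big|\le\epsilon\qquad\text{and}\qquad\Big|\frac{\sqrt n\langle v,\tilde\theta-\theta^*\rangle}{\sigma}-\frac1{\sigma\sqrt n}\sum_{i=1}^n\varphi(u_i)\Big|\le\epsilon .$$
By the Berry–Esseen theorem, the normalized sum is within $C/\sqrt n$ of $\mathcal N(0,1)$ in Kolmogorov distance. Replacing $t$ by $t\pm\epsilon(1+|t|)$ changes the normal distribution function by at most $C\epsilon$. The theorem follows. ∎

**Proof of Proposition 1.**

*Step 1: Representation by trees.* For $0\le j\le K$, define the $j$-linear map
$$T_j(u)[w_1,\dots,w_j]=\frac{\partial_t^jg(u,0)}{j!}\,Au\prod_{l=1}^j\langle w_l,u\rangle+1\{j=1\}\,w_1 .$$
The array $T(u)=(T_0(u),\dots,T_K(u))$ lies in a finite-dimensional space. Put $\bar T=\mathbb ET(u)$ and $Y=T(u)-\bar T$. Norms of these maps are taken over complex unit vectors. For such vectors, (5) and Hölder's inequality give
$$\Big\|\langle w_0,Au\rangle\prod_{l=1}^j\langle w_l,u\rangle\Big\|_2\le C^{j+1}(j+1)^{(j+1)/2}. \tag{8}$$
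Combining this with (a) and (b), we obtain
$$\|\langle w_0,Y_j[w_1,\dots,w_j]\rangle\|_2\le C^{j+1}\beta_j^{j-1},\qquad\|\bar T_j\|\le p_j:=\begin{cases}C\sqrt\kappa,&j\le1,\\ C^{j+1}\beta_j^{j-1},&j\ge2.\end{cases} \tag{9}$$

Consider rooted ordered trees in which each vertex has at most $K$ children. If the root of $\mathfrak t$ has subtrees $\mathfrak t_1,\dots,\mathfrak t_j$, define
$$F_{\mathfrak t}(T)=T_j[F_{\mathfrak t_1}(T),\dots,F_{\mathfrak t_j}(T)]$$
for any array $T$. A single vertex has value $T_0$. Let $F_k(T)$ be the sum of $F_{\mathfrak t}(T)$ over the trees with $k$ vertices, of which there are at most $4^k$.

This is a homogeneous polynomial of degree $k$. Grouping the trees by the number of children of the root recovers (2), so $F_k(Q)=F_k(\int T\,dQ)$ for $k\le K$. By the polarization identity, $W_k$ is the symmetric $k$-linear form associated with $F_k$, evaluated at the $k$ block averages of $T(u)$. The blocks are independent, and therefore $\mathbb EW_k=F_k(\bar T)$.

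*Step 2: Bias.* By (9) and Lemma 2, each tree with $k$ vertices satisfies $|F_{\mathfrak t}(\bar T)|\le C^k\sqrt\kappa\,\rho^{\lfloor k/2\rfloor}$. Also, $\lfloor k/2\rfloor\ge k/3$ for $k\ge2$. Hence, for small $\rho$, the sum $\delta_\infty=\sum_{\mathfrak t}F_{\mathfrak t}(\bar T)$ converges absolutely, with
$$|\delta_\infty|\le C\sqrt\kappa,\qquad\Big|\delta_\infty-\sum_{k=1}^KF_k(\bar T)\Big|\le Ce^{-K}.$$
Grouping at the root again shows that $\delta_\infty$ is a fixed point of $\Phi(\delta)=\sum_{j=0}^K\bar T_j[\delta,\dots,\delta]$. Take a ball about zero of radius $C\sqrt\kappa$ that contains $\delta_\infty$ and $\delta^\circ$. On this ball, $\Phi$ has Lipschitz constant at most
$$\sum_{j=1}^Kj\,p_j(C\sqrt\kappa)^{j-1}\le C\rho\le\tfrac12 .$$

By (c), we have $\delta^\circ-\Phi(\delta^\circ)=A\,\mathbb E[u\,r(u)]$, where $r(u)$ is the remainder of the degree-$K$ Taylor expansion of $g(u,\cdot)$, evaluated at $\langle\delta^\circ,u\rangle$. Apply (a) and (8) with $j=K+1$, together with the Cauchy–Schwarz inequality and the bound $\mathbb Ee^{|\langle\delta^\circ,u\rangle|}\le C$. This gives
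$$|\delta^\circ-\Phi(\delta^\circ)|\le C^{K+2}\beta_{K+1}^K|\delta^\circ|^{K+1}\le C(C\rho)^K\le Ce^{-K}.$$
Thus $|\delta^\circ-\delta_\infty|\le2Ce^{-K}$. The bias bound follows, since $e^{-K}\le1/n$.

*Step 3: Variance.* Apply Lemma 3 to $f=\langle v,F_k\rangle$ with $m=\lfloor N/k\rfloor$. Since $km\ge n/4$, it yields
$$\|\langle v,W_k-\mathbb EW_k\rangle\|_2\le\eta\,\big\|Df(T')[Y]\big\|_2,\qquad T'=\bar T+\eta Z,\qquad\eta\le C/\sqrt n,$$
where $Z$ is a complex Gaussian array independent of $Y$. By Lemma 4 and (9), the $L^{2K}$ norm of $\|T_j'\|$ is at most $p_j$, after enlarging the constant in $p_j$.

By the product rule, $Df(T')[Y]$ is a sum of at most $k4^k$ terms, one for each tree with a marked vertex. If the marked vertex has $j$ children, the term has the form $\langle w_0,Y_j[w_1,\dots,w_j]\rangle$. Here $w_1,\dots,w_j$ are the values of its subtrees, and $w_0$ represents the linear functional defined by $v$ and the rest of the tree. These vectors depend only on $Z$, and
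$$\prod_{l=0}^j|w_l|\le\prod_{\nu\ \text{unmarked}}\|T'_{j(\nu)}\|,$$
where $j(\nu)$ is the number of children of $\nu$.

Apply (9) conditionally on $Z$, and then Hölder's inequality. The $L^2$ norm of the term is at most
$$C^{j+1}\beta_j^{j-1}\prod_{\nu\ \text{unmarked}}p_{j(\nu)}\ \le\ \frac{C}{\sqrt\kappa}\prod_\nu p_{j(\nu)}\ \le\ C^k\rho_k^{\lfloor k/2\rfloor},$$
where the last step is Lemma 2. Summing the terms completes the proof. ∎

### A.2 Lemmas supporting Theorem 1 and Proposition 1

**Lemma 1.** *Under Assumption 1, we have $cI\preceq H\preceq CI$ and $c\le\sigma\le C$. If $\kappa\le c$, then (6) holds with probability at least $1-C/n$.*

*Proof.* By (5) and the Paley–Zygmund inequality, $\mathbb P(|\langle w,u\rangle|\ge1/(2L))\ge c$ for all real unit vectors $w$. For a large constant $M$, the sets
$$E_w=\big\{u:\ 1/(2L)\le|\langle w,u\rangle|\le M,\ \ |\langle\theta^*,u\rangle|\le M\big\}$$
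therefore have probability at least $c$. On $E_w$, both $s(\langle\theta^*,u\rangle)$ and $-s'(\langle\theta^*+rw,u\rangle)$ are at least $c$ for $r\in[0,1]$. Together with (5), this gives the bounds on $H$ and $\sigma$.

We use three standard concentration bounds (Vershynin, 2018, Chapters 4 and 8). For $n/4$ i.i.d. observations and $\kappa\le1$, each of the following is at most $C\sqrt\kappa$ with probability at least $1-1/n$:

- the uniform deviation of empirical frequencies over a class of VC dimension $O(d)$;
- the Euclidean error of the sample mean of vectors with sub-Gaussian norm at most $L$;
- the operator-norm error of the sample second-moment matrix of such vectors.

The sets $E_w$ are Boolean combinations of six half-spaces, so the first bound applies to them. It shows that the empirical risk has second derivative at least $c$ along every segment $\theta^*+rw$, $r\in[0,1]$. By the second bound, its gradient at $\theta^*$ has norm at most $C\sqrt\kappa$.

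By convexity, the empirical risk is increasing along every ray from $\theta^*$ beyond distance $C\sqrt\kappa$. It is strictly convex, because the sample meets every $E_w$ and hence spans $\mathbb R^d$. So the MLE exists uniquely, and $|\hat\theta-\theta^*|\le C\sqrt\kappa$.

Finally, condition on $\hat\theta$ and apply the third bound to the vectors $|s'(\langle\hat\theta,u_i\rangle)|^{1/2}u_i$ in the second quarter. Their population second-moment matrix is within $C|\hat\theta-\theta^*|$ of $H$. Inverting gives (6). ∎

**Lemma 2.** *If $\rho_k\le1$, then every tree with $k$ vertices satisfies $\prod_\nu p_{j(\nu)}\le C^k\sqrt\kappa\,\rho_k^{\lfloor k/2\rfloor}$.*

*Proof.* Suppose the tree has $k_0$ leaves and $k_1$ vertices with one child. Counting edges gives
$$\sum_\nu(j(\nu)+1)=2k-1,\qquad\sum_{\nu:\,j(\nu)\ge2}(j(\nu)-1)=k_0-1 .$$
The product is therefore at most
$$C^k\kappa^{(k_0+k_1)/2}\beta_{\min(k,K+1)}^{k_0-1}\le C^k\sqrt\kappa\,\rho_k^{k_0+k_1-1}.$$
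At most $k_0-1$ vertices have two or more children, so $k\le2k_0+k_1-1$. The integer $k_0+k_1-1$ is thus at least $(k-1)/2$, and hence at least $\lfloor k/2\rfloor$. ∎

**Lemma 3.** *Let $f$ be a real homogeneous polynomial of degree $k$ on a finite-dimensional space, with associated symmetric $k$-linear form $\tilde f$. Let $Y$ be a centered, square-integrable random vector. Let $T^{(1)},\dots,T^{(k)}$ be independent, each the average of $m$ i.i.d. copies of $\bar T+Y$. Put $Z=(G+iG')/\sqrt2$, where $G$ and $G'$ are centered Gaussian vectors with the covariance of $Y$, and $G,G',Y$ are independent. Then, with $\eta^2=e/(km)$,*
$$\operatorname{var}\tilde f(T^{(1)},\dots,T^{(k)})\le\eta^2\,\mathbb E\big|Df(\bar T+\eta Z)[Y]\big|^2 .$$

*Proof.* For independent copies $Y^{(l)}$ of $Y$, put $\mu_r=\mathbb E\tilde f(Y^{(1)},\dots,Y^{(r)},\bar T,\dots,\bar T)^2$. Expanding each $T^{(l)}$ around $\bar T$ produces uncorrelated terms, so
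$$\operatorname{var}\tilde f(T^{(1)},\dots,T^{(k)})=\sum_{r=1}^k\binom kr\frac{\mu_r}{m^r}. \tag{10}$$
With powers denoting repeated arguments, we also have
$$Df(\bar T+\eta Z)[Y]=\sum_{r=1}^kr\binom kr\eta^{r-1}\tilde f(Y,Z^{r-1},\bar T^{k-r}).$$
The law of $Z$ is invariant under multiplication by unit complex numbers, so these summands are orthogonal.

Moreover, $\mathbb EZZ^\top=0$ and $\mathbb EZ\overline Z^{\top}=\operatorname{cov}(Y)$. In Wick's formula for $\mathbb E|\tilde f(Y,Z^{r-1},\bar T^{k-r})|^2$, only the $(r-1)!$ pairings that match each $Z$ with a $\overline Z$ contribute. Each contributes $\mu_r$, because $\tilde f$ is symmetric. Consequently,
$$\eta^2\,\mathbb E|Df(\bar T+\eta Z)[Y]|^2=\sum_{r=1}^kr\binom kr^2r!\,\eta^{2r}\mu_r .$$
Since $\binom kr r!\ge(k!)^{r/k}\ge(k/e)^r$, this dominates (10) term by term. ∎

**Lemma 4.** *Let $Z$ be the complex Gaussian array associated with $Y=T(u)-\bar T$. For $j\le K$, the $L^{2K}$ norm of $\|Z_j\|$ is at most $C^{j+1}\beta_j^{j-1}\sqrt{d+K}$.*

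*Proof.* The unit sphere of $\mathbb C^d$ has a $\frac1{2(j+1)}$-net with at most $(4j+5)^{2d}$ points. Approximating one argument at a time shows that $\|Z_j\|$ is at most twice the maximum of $|\langle w_0,Z_j[w_1,\dots,w_j]\rangle|$ over tuples from the net.

This is a maximum of $M\le(4j+5)^{2d(j+1)}$ moduli of centered complex Gaussian variables. By (9), each has $L^2$ norm at most $C^{j+1}\beta_j^{j-1}$. The $L^{2K}$ norm of the maximum exceeds this bound by a factor of at most $C\sqrt{K+\log M}\le C^{j+1}\sqrt{d+K}$. ∎

## Appendix B. Proof of the upper bounds in Theorem 2

### B.1 High-level proof

Clip each estimate to $[-L,L]$. This cannot increase its error, and bad pilots then contribute at most $C/n$ to the mean squared error. We may therefore condition on a good pilot.

Let $c_1$ be the constant in Theorem 1(i). The bound (7) gives error $Cn^{-1/2}$ over $\mathcal P_0$, and also over $\mathcal P$ when $\kappa\log n\le c_1$.

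Suppose now that $\kappa\log n>c_1$, and use Algorithm 2. We will choose $C_1\ge1/c_1$ large, and then require $\kappa$ to be small enough that $a=C_1\kappa\le\sqrt\kappa$. Since $a\log n\ge1$ and $a\Omega^2=\log n$, we have
$$1/\Omega\le a,\qquad\Omega\le\log n,\qquad 2a<R\le3a,\qquad\tau_i\in[a,2a]. \tag{11}$$
Let $\theta(\tau)$ be the solution of the smoothed score equation provided by Lemma 5.

*Step 1: Estimating $\theta(\tau_i)$.* We check Proposition 1 for the score $s_{\tau_i}(\langle\hat\theta,u\rangle+t)$. For real $t$ and $j\ge1$,
$$|s_{\tau_i}^{(j)}(t)|\le\sup_{\omega>0}\big(\omega^{j-1}e^{-a\omega^2}\big)\int_0^\infty\frac{\omega\,d\omega}{\sinh(\pi\omega)}\le C(j/a)^{(j-1)/2}.$$
Using $(j+1)^j/j!\le e^{j+1}$, this gives (a) for $j\ge1$ with $\beta_j=a^{-1/2}$.

By (12) below, $s_{\tau_i}$ and $s_{\tau_i}'$ are uniformly within $Ca\le C\sqrt\kappa$ of $s$ and $s'$. This gives (a) for $j=0$, and it transfers (b) from $g_{\rm ag}$. Condition (c) holds with $\delta^\circ=\theta(\tau_i)-\hat\theta$, by Lemma 5 and (6).

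The resulting constant $C_0$ does not depend on $C_1$, while $\rho=\sqrt{\kappa/a}=C_1^{-1/2}$. For $C_1$ large enough, Proposition 1 therefore gives
$$\|\langle v,\tilde\theta_i-\theta(\tau_i)\rangle\|_2\le Cn^{-1/2}.$$

*Step 2: Extrapolating.* Apply Lemma 6 to $f(z)=\langle v,\theta(2a+Rz)\rangle$. By Lemma 5, this function is bounded by $C$ on the closed unit disk, and $|f(z_0)-\langle v,\theta^*\rangle|\le Ce^{-\Omega}$. Hence
$$\Big\|\sum_{i=1}^J\lambda_i\langle v,\tilde\theta_i\rangle-\langle v,\theta^*\rangle\Big\|_2\le Cn^{-1/4}+C\Omega e^{-\Omega/48}+Ce^{-\Omega}\le Ce^{-c\Omega},$$
where the last step uses $\Omega\le\log n$. Since $\Omega=\sqrt{(\log n)/(C_1\kappa)}$, this is the required bound. ∎

### B.2 Lemmas supporting the extrapolation

**Lemma 5.** *Suppose $1/\Omega\le a\le c$, and let $\mathbb D=\{\tau\in\mathbb C:|\tau-2a|\le R\}$. For $\tau\in\mathbb D$,*
$$\sup_{t\in\mathbb R}\big(|s_\tau(t)-s(t)|+|s_\tau'(t)-s'(t)|\big)\le C(|\tau|+1/\Omega). \tag{12}$$
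*Furthermore, there is a continuous map $\theta:\mathbb D\to\mathbb C^d$, holomorphic in the interior and real for real $\tau$, such that*
$$\mathbb E[u\,s_\tau(\langle\theta(\tau),u\rangle)]=0,\qquad|\theta(\tau)-\theta^*|\le Ca,\qquad|\theta(0)-\theta^*|\le Ce^{-\Omega}.$$
*The constants here do not depend on $C_1$.*

*Proof.* For $\tau\in\mathbb D$, we have $|\tau|\le5a$. Expanding $|\tau-2a|^2\le R^2$ gives $-\operatorname{Re}\tau\le5/(4\Omega)-|\tau|^2/(4a)$. Thus
$$|e^{-\tau\omega^2}|\le\exp\Big(\frac{5\omega}4-\frac{|\tau|^2\omega^2}{4a}\Big)\qquad(0\le\omega\le\Omega). \tag{13}$$
It follows that $|e^{-\tau\omega^2}-1|\le|\tau|\omega^2e^{5\omega/4}$ on this range. The frequencies above $\Omega$ contribute at most $Ce^{-\Omega}$ to $s$ and $s'$. Substituting these bounds in (4) proves (12).

Next, define
$$\Psi_\tau(\Delta)=\Delta+H^{-1}\mathbb E[u\,s_\tau(\langle\theta^*+\Delta,u\rangle)].$$
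This is an entire function of $(\tau,\Delta)$, because $u$ is sub-Gaussian and the frequencies in (4) are bounded. By (12), there is a constant $C_2$ such that
$$|\Psi_\tau(0)|+\|D\Psi_\tau(0)\|\le r_\tau:=C_2(|\tau|+1/\Omega)\le6C_2a .$$

Suppose $|\Delta|\le2r_\tau$ and $0\le\omega\le\Omega$. Assumption 1 and the inequality $\omega^2/\Omega^2\le a\omega$ give
$$\big\|e^{\omega|\operatorname{Im}\langle\Delta,u\rangle|}\big\|_2\le\sqrt2\,e^{L^2\omega^2|\Delta|^2/2}\le\sqrt2\,\exp\big(C|\tau|^2\omega^2+Ca\omega\big).$$
For small $a$, the product of this bound and (13) is at most $\sqrt2e^{2\omega}$. Since $|\sin z|\le e^{|\operatorname{Im}z|}$,
$$\|s_\tau''(\langle\theta^*+\Delta,u\rangle)\|_2\le\sqrt2\int_0^\infty\frac{\omega^2e^{2\omega}}{\sinh(\pi\omega)}\,d\omega\le C .$$
By (5), we get $\|D^2\Psi_\tau\|\le C$ on the ball $|\Delta|\le2r_\tau$, and so $\|D\Psi_\tau\|\le Ca\le1/2$ there. Thus $\Psi_\tau$ is a contraction of this ball into itself.

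Its iterates starting from zero are entire in $\tau$ and real for real $\tau$. They converge uniformly on $\mathbb D$ to a fixed point $\Delta(\tau)$ with $|\Delta(\tau)|\le2|\Psi_\tau(0)|$. Put $\theta(\tau)=\theta^*+\Delta(\tau)$. At $\tau=0$, only the omitted frequencies contribute to $\Psi_0(0)$, so $|\Psi_0(0)|\le Ce^{-\Omega}$. ∎

**Lemma 6.** *Assume (11) and $a\le1$. Then $\sum_i|\lambda_i|\le Cn^{1/4}$. If $f$ is continuous on the closed unit disk and holomorphic inside it, then*
$$\Big|f(z_0)-\sum_{i=1}^J\lambda_if(z_i)\Big|\le3\Omega e^{-\Omega/48}\sup|f| .$$

*Proof.* We have $-1<z_0\le-2/3$, and $-1/4<z_i\le0$ for $i\ge1$. By the residue theorem,
$$f(z_0)-\sum_{l=1}^J\lambda_lf(z_l)=\frac{B(z_0)}{2\pi i}\oint_{|z|=1}\frac{f(z)\,dz}{B(z)(z-z_0)} .$$
On the unit circle, $|B|=1$. Each factor of $B(z_0)$ has modulus at most $|z_0|$, and $1-|z_0|=1/(\Omega R)\ge1/(3a\Omega)$. The modulus of the right side is therefore at most $3a\Omega\,e^{-J/(3a\Omega)}\sup|f|$. Since $J\ge a\Omega^2/16$, this proves the second claim.

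For the first claim,
$$|B'(z_i)|\ge\prod_{l\ne i}|z_i-z_l|=\frac{(i-1)!\,(J-i)!}{(4J)^{J-1}}\ge\frac{(J-1)!}{(8J)^{J-1}}\ge(8e)^{-J}.$$
Hence $\sum_i|\lambda_i|\le4J(8e)^J\le Cn^{1/4}$, because $\log(8e)/16<1/5$. ∎

## Appendix C. Proof of Theorem 3 and the lower bounds in Theorem 2

### C.1 High-level proof

Take $v=e_1$, and suppose $\sqrt n\le d\le n$ with $n$ large. Put
$$\omega=8\sqrt{(n/d)\log n},\qquad\varepsilon=e^{-\omega},\qquad h(t)=\cos(\omega t)-e^{-\omega^2/2},\qquad q=\frac1{1+\sqrt e}.$$
Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. For a unit vector $\theta$, define
$$p_\theta(u)=q\,\gamma(u)\big(1+e^{\langle\theta,u\rangle}\big),\qquad\tilde p_\theta(u)=q\,\gamma(u)\big(1+\varepsilon h(\langle\theta,u\rangle)+e^{\langle\theta,u\rangle}\big).$$
The function $h$ has Gaussian mean zero, and $|\varepsilon h|\le1$. So each of these is a mixture density. It has weight $1-q$ on $\mathcal N(\theta,I)$, and weight $q$ on either $\gamma$ or $\gamma\cdot(1+\varepsilon h(\langle\theta,\cdot\rangle))$.

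Draw $u$ from one of these densities, draw an independent uniform sign $y$, and set $x=yu$. Call the resulting laws $P_\theta$ and $\tilde P_\theta$. Since $p_\theta(x)/p_\theta(-x)=e^{\langle\theta,x\rangle}$, the law $P_\theta$ is well specified with $\theta^*=\theta$. By Lemma 7, the law $\tilde P_\theta$ has $\theta^*=b\theta$, where $b$ does not depend on $\theta$ and
$$1+ce^{-(\pi+1)\omega}\le b\le2 .$$

Under either law, the component $\mathcal N(\theta,I)$ gives $\mathbb Exx^\top\succeq(1-q)I$. The formula for Gaussian exponential moments gives, for unit $w$,
$$\mathbb E\exp(\langle w,x\rangle^2/16)\le\sqrt{8/7}\,\big(2q+(1-q)e^{1/14}\big)<2 .$$
Thus $P_\theta\in\mathcal P_0$ and $\tilde P_\theta\in\mathcal P$.

Now draw $\theta$ at random. Let $\theta_2,\dots,\theta_d$ be independent and uniform on $\{\pm1/(2\sqrt n)\}$, and fix $\theta_1=\sqrt{1-(d-1)/(4n)}\ge\sqrt3/2$. Let $\mathbb M$ and $\tilde{\mathbb M}$ be the corresponding mixtures of $P_\theta^{\otimes n}$ and $\tilde P_\theta^{\otimes n}$. The target equals $\theta_1$ throughout the first mixture and $b\theta_1$ throughout the second. For large $n$, these values differ by at least $2r$, where
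$$r=e^{-5\omega}=e^{-40\sqrt{(n/d)\log n}}.$$
By Lemma 8, the total variation distance between the mixtures is at most $n^{-1/2}$.

An interval that is valid over $\mathcal P$ therefore satisfies $\mathbb M(\theta_1\in I)\ge1-\alpha$ and $\mathbb M(b\theta_1\in I)\ge1-\alpha-n^{-1/2}$. It contains both points with $\mathbb M$-probability at least $1-2\alpha-n^{-1/2}$. The same bound must hold under some $P_\theta$, which proves Theorem 3.

Similarly, any estimator satisfies
$$\mathbb M(|\hat f-\theta_1|\ge r)+\tilde{\mathbb M}(|\hat f-b\theta_1|\ge r)\ge1-n^{-1/2},$$
so $\mathcal R(\mathcal P)\ge r/2$. As $\kappa\le2d/n$, this gives the exponential term in Theorem 2 for $d\ge\sqrt n$. For $d<\sqrt n$, that term is smaller than $n^{-1/2}$.

It remains to obtain the term $n^{-1/2}$. Take $x\sim\mathcal N(0,I)$, and compare the well-specified laws with parameters $0$ and $e_1/\sqrt n$. The Kullback–Leibler divergence between their samples is $n\,\mathbb E\log\cosh(x_1/(2\sqrt n))\le1/8$. Pinsker's inequality and the same two-point argument give $\mathcal R(\mathcal P)\ge\mathcal R(\mathcal P_0)\ge cn^{-1/2}$. ∎

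### C.2 Lemmas supporting the lower bounds

**Lemma 7.** *For large $n$, the population minimizer under $\tilde P_\theta$ is $b\theta$, where $b$ is independent of $\theta$ and $1+ce^{-(\pi+1)\omega}\le b\le2$.*

*Proof.* The component of $u$ orthogonal to $\theta$ is centered and independent of $\langle\theta,u\rangle$. Hence $\mathbb E[u\,s(b\langle\theta,u\rangle)]=q\,\psi(b)\,\theta$, where
$$\psi(b)=\mathbb E\big[G\,s(bG)\big(1+e^G+\varepsilon h(G)\big)\big],\qquad G\sim\mathcal N(0,1).$$
The risk is strictly convex, so it suffices to locate a zero of $\psi$. On $[0,2]$, we have $-C\le\psi'\le-c$. Using $s(t)(1+e^t)=1$, $\ s(t)=\frac12-\frac12\tanh(t/2)$, and the evenness of $h$, we find
$$\psi(1)=-\frac\varepsilon2\,\mathbb E[G\tanh(G/2)h(G)].$$

To evaluate $\mathbb E[G\tanh(G/2)e^{i\omega G}]$, shift the contour of integration to $\operatorname{Im}t=2\pi$. The only pole crossed is $t=i\pi$, where $\tanh(t/2)$ has residue $2$. The integral on the shifted line is $O(e^{-2\pi\omega})$. Therefore,
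$$\mathbb E[G\tanh(G/2)\cos(\omega G)]=-(2\pi)^{3/2}e^{\pi^2/2}e^{-\pi\omega}+O(e^{-2\pi\omega}).$$
The constant term of $h$ contributes $O(e^{-\omega^2/2})$. Since $\omega\ge8\sqrt{\log n}$, it follows for large $n$ that $c\varepsilon e^{-\pi\omega}\le\psi(1)\le C\varepsilon e^{-\pi\omega}$. The bounds on $\psi'$ now give the required zero. ∎

**Lemma 8.** *For large $n$, the total variation distance between $\mathbb M$ and $\tilde{\mathbb M}$ is at most $n^{-1/2}$.*

*Proof.* Reveal the mixture component of each observation, which can only increase the distance. Let $\mathcal F$ consist of the component labels, the signs $y_i$, and those $u_i$ drawn from $\mathcal N(\theta,I)$. The joint law of $(\theta,\mathcal F)$ is the same in both experiments.

Given $\mathcal F$, the remaining $n'\le n$ vectors are i.i.d. standard Gaussian in the first experiment. Their likelihood ratio in the second is the average of $\prod_i(1+\varepsilon h(\langle\theta,u_i\rangle))$ over the posterior of $\theta$ given $\mathcal F$. Let $\theta$ and $\theta'$ be conditionally independent draws from this posterior. The $\chi^2$ divergence between the experiments then satisfies
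$$1+\chi^2=\mathbb E\big(1+\varepsilon^2\Gamma\big)^{n'}\le\mathbb E\,e^{n\varepsilon^2\Gamma},$$
where
$$\Gamma=\int h(\langle\theta,u\rangle)\,h(\langle\theta',u\rangle)\,\gamma(u)\,du=e^{-\omega^2}\big(\cosh(\omega^2\langle\theta,\theta'\rangle)-1\big).$$
Since $\langle\theta,\theta'\rangle\ge0$, we have $0\le\Gamma\le e^{-\omega^2|\theta-\theta'|^2/2}$.

Let $D$ be the number of coordinates in which $\theta$ and $\theta'$ differ, so that $|\theta-\theta'|^2=D/n$. Conditionally on the component labels alone, the pairs $(\theta_j,\theta_j')$ are independent over $j\ge2$. If $\pi_j$ is the posterior probability that $\theta_j>0$, then under this conditioning,
$$\mathbb P(\theta_j\ne\theta_j')=\mathbb E[2\pi_j(1-\pi_j)]\ge\mathbb E\min(\pi_j,1-\pi_j).$$
The right side is the Bayes error for distinguishing the means $\pm1/(2\sqrt n)$ from at most $n$ unit-variance Gaussian observations. It is at least $\mathbb P(\mathcal N(0,1)>1/2)>1/4$. Hoeffding's inequality now gives
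$$\mathbb P(D\le d/16)\le\mathbb P\big(D\le(d-1)/8\big)\le e^{-(d-1)/32}\le e^{-d/64}.$$

If $D>d/16$, then $\Gamma\le n^{-2}$ by the choice of $\omega$. Otherwise, we use $\Gamma\le1$ and $n\varepsilon^2\le n/\omega^2\le d/128$. Since $d\ge\sqrt n$, for large $n$ we obtain
$$\chi^2\le e^{1/n}-1+e^{-d/128}\le4/n .$$
The total variation distance is at most $\frac12\sqrt{\chi^2}$, which proves the lemma. ∎
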